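# TIGHT LIMITS OF WEIGHT- AND ACTIVATION-GUIDED FORWARD-ONLY OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recent zeroth-order (ZO) fine-tuning methods read a network's weights and activations to decide where to perturb it. Lower bounds for ZO optimization treat the network as a black box, so they do not constrain these methods. We prove bounds that do. Each of $L$ layers may compute anything from its $d$ weights and all earlier messages, provided that the layers act in forward order and each emits at most $S$ bits per pass. After $P<L$ passes through a random orthogonal network, every such algorithm has squared gradient alignment $O(PS/(d\log(L/P)))$. Random probing attains the optimal order when $P\le\sqrt L$ and a message can hold a probe. With at least four bits per activation, the number of passes needed for constant alignment is $\Theta(1+N\log(1+L/N))$, where $N=d/S$. For sparse perturbations, the mask that keeps the most active input features is minimax optimal, up to an additive $O(PS/d)$ in captured gradient energy, among all rules using $P\le L/2-1$ passes. We also show that a slowdown proportional to depth can persist over an entire training run.

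## 1 INTRODUCTION

Backpropagation obtains a gradient by visiting the layers of a network in reverse order. MeZO (Malladi et al., 2023) avoids this reverse sweep by measuring the loss along random directions, at the price of very noisy updates. Later methods reduce the noise by looking inside the network. Sparse-MeZO (Liu et al., 2025) reads weight magnitudes, and AGZO (Lin et al., 2026) reads activations. WIS-MeZO (Wen et al., 2026) combines both to choose a perturbation mask, which it evaluates by the fraction of gradient energy retained.

The energy measurements of Wen et al. show that a forward pass reveals information about the gradient that the loss value does not. This raises the question of how far such guidance can go. The gradient of a linear layer is the outer product of a backward signal and an input activation. The activation is visible in a forward pass. The backward signal is determined by the later weights, and a forward pass visits those too. A better rule might therefore extract a better mask, or even the gradient itself, from a few passes. Function-value lower bounds cannot exclude this possibility, because they assume that the weights are hidden.

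We study the question in a model that restricts only the order in which layers act and the size of their messages. The results are as follows.

- **Tight Cost of a Forward-Only Gradient.** We bound the gradient alignment of every forward-only algorithm, with matching order for $P\le\sqrt L$ (Theorem 5.1). We determine the number of passes needed for constant alignment up to a universal constant, at every depth and width (Theorem 5.2).
- **Optimal Support Selection.** We prove that the activation factor of the Wanda score already gives a minimax-optimal mask, up to an additive $O(PS/d)$. This additive term is necessary up to a logarithm (Theorem 5.4).
- **Slowdown over a Training Run.** We give a least-squares fine-tuning problem that backpropagation solves in $O(k)$ steps and on which forward-only algorithms of limited bandwidth need $\Omega(kL)$ passes (Theorem 5.5).

## 2 RELATED WORK

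**Zeroth-Order and Forward-Only Optimization.** Dimension-dependent lower bounds are known for function-value oracles (Duchi et al., 2015), and query lower bounds are known for matrix–vector oracles (Dereziński et al., 2026). Neither model permits arbitrary computation on the weights. Forward gradients (Baydin et al., 2022), direct feedback alignment (Nøkland, 2016), and Forward-Forward (Hinton, 2022) also avoid the reverse sweep. Wu et al. (2026) establish limitations of Forward-Forward specifically. Colin et al. (2019) prove depth-dependent lower bounds for black-box pipeline optimization. Our lower bounds allow arbitrary messages and update rules.

**Rounds in Communication.** Our problem is a vector analogue of pointer chasing (Nisan & Wigderson, 1993; Yehudayoff, 2020; Mao et al., 2024), whose multi-party forms underlie streaming lower bounds (Guruswami & Onak, 2016; Assadi et al., 2020). The closest result for networks is due to Gilboa et al. (2024). For width-$n$ unitary layers divided between two parties, they show that gradient estimation needs either $\Omega(L)$ rounds or $\Omega(n/L^4)$ bits or qubits. A pointer table has only $O(n\log n)$ bits, about the size of one activation vector, so such instances cannot explain the difficulty at the bandwidth of an ordinary forward pass. With one party per layer, we obtain $\Omega(n^2\log(L/P))$ bits per layer.

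**Sources of the Techniques.** Enlarging a transcript to restore regularity follows the density-restoring method of Göös et al. (2017), which Mao et al. (2024) apply to pointer chasing. Reducing covariance through Gaussian observations comes from stochastic localization (Eldan, 2020; El Alaoui & Montanari, 2022). We combine these ideas with a log-determinant potential to obtain a covariance bound that does not deteriorate with depth. Our algorithms adapt forward gradients, stochastic quantization (Alistarh et al., 2017), and parareal iteration (Lions et al., 2001; see also Günther et al., 2020).

## 3 PRELIMINARIES

We first define the networks and then the algorithms. Logarithms are natural unless a base is shown. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius, and nuclear norms.

### 3.1 NETWORKS AND GRADIENT ENERGY

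Fix $n\ge3$, unit inputs $x_1,\dots,x_B\in\mathbb R^{n_0}$, and unit vectors $y_1,\dots,y_B\in\mathbb R^n$. An arbitrary layer $W_0\in\mathbb R^{n\times n_0}$ is followed by $L$ further layers:
$$h_{0,b}=W_0x_b,\qquad h_{\ell,b}=W_{\ell,b}h_{\ell-1,b},\qquad f=\sum_{b=1}^B\langle y_b,h_{L,b}\rangle .$$
Layer $\ell\ge1$ holds $W_{\ell,1},\dots,W_{\ell,B}\in\mathbb R^{n\times n}$, which together have $d=Bn^2$ weights. The case $B=1$ is a dense network on one example. For $B>1$, the examples are routed to different experts.

The network is *orthogonal* if every $W_{\ell,b}$ lies in $O(n)$. In the *Haar network*, these matrices are independent and uniform on $O(n)$. Since $h=\mathrm{ReLU}(h)-\mathrm{ReLU}(-h)$, these networks can also be realized by ReLU networks of twice the width.

With $U_{\ell,b}=W_{\ell,b}^\top$, the backward signals are
$$\delta_{L,b}=y_b,\qquad \delta_{\ell-1,b}=U_{\ell,b}\delta_{\ell,b}.$$
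The per-example gradient of $W_0$ is $G_b=\delta_{0,b}x_b^\top$. Estimating these gradients is equivalent to estimating $\delta=(\delta_{0,b})_{b\le B}$. The *alignment* of an estimate $\hat\delta$ is $\mathbb E\cos(\hat\delta,\delta)$, where the cosine is zero if $\hat\delta=0$.

Following Wen et al. (2026), the *energy capture ratio* of a mask $M\in\{0,1\}^{n\times n_0}$ is
$$\rho(M)=\frac{\sum_b\|M\odot G_b\|_F^2}{\sum_b\|G_b\|_F^2}.$$
The activation moments are $V_j=\frac1B\sum_bx_{b,j}^2$. The Wanda score of entry $(i,j)$ is proportional to $|(W_0)_{ij}|\sqrt{V_j}$.

### 3.2 FORWARD-ONLY ALGORITHMS

**Definition 3.1 (Forward Algorithm).** In a *$(P,S)$-forward algorithm*, the data, $W_0$, and a random seed independent of the network are public. There are $P$ passes. In each pass, layers $1,\dots,L$ act in this order, and each appends an $S$-bit message to a public transcript. A message is any measurable function of the acting layer's weights, the public information, and all earlier messages. The output is a function of $\Pi$, the final transcript together with the public information.

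Local computation and storage are unlimited. A layer may cache activations, compute saliency scores, transpose its weights, or modify a working copy of them. The model contains finite-precision MeZO, WIS-MeZO, AGZO, and the forward-only rules of Section 2. For these methods, $S$ is the number of bits used for the activations, tangents, and feedback that a layer emits. It also contains every streaming algorithm that reads the layers $P$ times in forward order with $S$ bits of memory.

## 4 METHODOLOGY

This section gives two algorithms, whose costs are matched by the lower bounds in Section 5.

### 4.1 QUANTIZED RANDOM PROBING

The first algorithm only evaluates the layers. Let $\mathrm{Round}$ round each coordinate independently and without bias to a neighboring multiple of $1/(4L\sqrt n)$. Set
$$s_0=\lceil n\log_2(23L)\rceil,\qquad q=\min\{n,\;P\lfloor S/(Bs_0)\rfloor\}.$$

> **Algorithm 1: Quantized Probing**
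>
> 1. Draw a uniformly random orthonormal system $z_1,\dots,z_q\in\mathbb R^n$ from the seed.
> 2. For each $b$ and $i$, start from $u_0=z_i$. Layer $\ell$ sends $u_\ell=\mathrm{Round}(W_{\ell,b}u_{\ell-1})$. Record $g_{b,i}=\langle y_b,u_L\rangle$. One pass handles $\lfloor S/(Bs_0)\rfloor$ values of $i$.
> 3. Return $\hat\delta_b=\sum_i g_{b,i}z_i$.

**Proposition 4.1 (Alignment of Probing).** *If $S\ge Bs_0$, Algorithm 1 is a $(P,S)$-forward algorithm with alignment at least $0.3\sqrt{q/n}$ on every orthogonal network.*

### 4.2 SKETCHING AND CORRECTION

The second algorithm publishes a coarse copy of each layer and then corrects the resulting backward signals. It runs on all $b$ in parallel, so we omit that index. Let
$$N=d/S,\qquad \eta=\min\{1,N/L\},\qquad R_{\ell,p}=\eta\,2^{-p}(1+4\eta)^{L-\ell}.$$

> **Algorithm 2: Sketch and Correct**
>
> 1. If $N<L$, each layer publishes a matrix $\tilde U_\ell$ within $\eta$ of $U_\ell$, chosen from a fixed net of the operator-norm unit ball. Otherwise, set $\tilde U_\ell=0$. Initialize $c_\ell=0$.
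> 2. Before correction pass $p=0,1,\dots$, compute the public vectors $\xi_L=y$ and $\xi_{\ell-1}=\tilde U_\ell\xi_\ell+c_\ell$.
> 3. During the pass, layer $\ell$ forms $r_\ell=U_\ell\xi_\ell-\xi_{\ell-1}$. It publishes the nearest point $\hat r_\ell$ of a fixed $(R_{\ell,p}/4)$-net of the ball of radius $R_{\ell,p}$.
> 4. After the pass, set $c_\ell\leftarrow c_\ell+\hat r_\ell$. After the last pass, recompute and return $\xi_0$.

**Proposition 4.2 (Cost of Correction).** *Suppose $S\ge4Bn$ and $\|U_{\ell,b}\|\le1$ for all $\ell,b$. For $0<\zeta\le1/2$, Algorithm 2 finds every $\delta_{0,b}$ to within $\zeta$ in*
$$O\big(N\log(1+L/N)+\log(1/\zeta)\big)$$
*passes.*

## 5 THEORETICAL ANALYSIS

We now bound what any forward algorithm can achieve, first for gradient directions, then for masks, and finally for training. All proofs are in Appendix A.

### 5.1 ALIGNMENT ANALYSIS

**Theorem 5.1 (Forward-Only Alignment).** *Let $1\le P<L$. On the Haar network, every $(P,S)$-forward algorithm satisfies*
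$$\big(\mathbb E\cos(\hat\delta,\delta)\big)^2\;\le\;\frac1B\,\mathbb E\big|\mathbb E[\delta\mid\Pi]\big|^2\;\le\;\frac{420\,PS}{d\,\log(L/P)}.$$
*If also $P\le\sqrt L$ and $S\ge Bs_0$, the best alignment that can be guaranteed on all orthogonal networks is*
$$\Theta\left(\min\left\{1,\sqrt{\frac{PS}{d\log L}}\right\}\right).$$

In the latter range, full access to the weights and activations improves on random probing by at most a constant factor in the worst case. The factor $\log L$ is the precision needed to carry a probe through $L$ layers, and no other encoding avoids it.

**Theorem 5.2 (Pass Complexity).** *Let $S\ge4Bn$ and $N=d/S$. The least $P$ for which a $(P,S)$-forward algorithm has alignment at least $1/2$ on every orthogonal network is*
$$\Theta\big(1+N\log(1+L/N)\big),$$
*with universal constants.*

For example, if a message holds one activation tensor at $w\ge4$ bits per entry, then $N=n/w$. For $n\ge wL$, replacing one backward pass takes $\Theta(L)$ forward passes.

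The lower bound rests on the fact that a layer speaks before it learns what the later layers will reveal in the same pass. It can advance the known part of the backward signal by one layer. To advance it further, the layer must describe its action on directions that are still unknown. We enlarge the transcript so that the unknown part always has covariance $O(1/n)$ in every direction. Each transmitted bit then advances only an $O(1/d)$ fraction of the signal's energy ahead of schedule.

The bound also extends to the gradient of the whole network, measured by the normalized alignment of Wen et al. (2026).

**Corollary 5.3 (All Layers).** *On the Haar network with $|h_{0,b}|=1$, let $G$ be the gradient of $f$ with respect to layers $1,\dots,L$. Suppose each layer forms its part of an estimate $\hat G$ from its own weights and $\Pi$, with $0<\mathbb E|\hat G|^2<\infty$. Then*
$$\frac{(\mathbb E\langle\hat G,G\rangle)^2}{\mathbb E|\hat G|^2\,\mathbb E|G|^2}\le\frac{2P}{L}+\frac{140\,PS}{d}.$$

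### 5.2 ENERGY ANALYSIS

A mask only needs to locate the large gradient entries, so it could be informative even when the gradient's conditional mean is zero. The next theorem bounds this information too. For $1\le k\le n_0$, let $\rho_{\mathrm{act}}$ be the sum of the $k$ largest moments $V_j$. The *activation mask* selects these $k$ features in every row.

**Theorem 5.4 (Optimal Support Selection).** *The activation mask has $\rho=\rho_{\mathrm{act}}$ on every orthogonal network. Conversely, let $L\ge2P+2$, and let a $(P,S)$-forward algorithm output a mask $M$ with at most $nk$ ones. On the Haar network,*
$$\mathbb E\rho(M)\le\rho_{\mathrm{act}}+C\,\frac{PS}{d},$$
*where $C$ is universal.*

The competing mask may divide its budget unevenly among rows and may depend on every pass. When $PS\ll d$, a worst-case advantage over random masking can thus come only from unequal activation moments. Any further benefit of the Wanda score must rely on structure specific to the trained model.

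The additive term is nearly sharp. For $B=1$, equal moments, even $n$, and density $1/2$, we have $\rho_{\mathrm{act}}=1/2$. If $q\ge12$, Algorithm 1 yields a mask with expected energy at least $1/2+(0.09q-1)/(\pi n)$ on the Haar network (Appendix A.6).

### 5.3 CONVERGENCE ANALYSIS

An optimizer may reuse information across steps, so the cost of one gradient does not by itself bound the cost of training. We therefore treat a whole run directly.

Consider $2L$ frozen layers acting on $k$ blocks of width $n$. Block $j$ passes through independent Haar matrices in layers $1,\dots,L$ if $j$ is odd, and in layers $L+1,\dots,2L$ if $j$ is even. The other layers leave it unchanged. Let $A_j$ be the resulting map. We train the input $\theta=(\theta_1,\dots,\theta_k)$, as in prompt tuning, on a chain objective of the kind used by Nesterov (2004):
$$F(\theta)=\sum_{j=1}^k|A_j\theta_j-\theta_{j-1}|^2,$$
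where $\theta_0$ is a fixed public unit vector. The minimum is zero.

**Theorem 5.5 (Training Slowdown).** *Accelerated gradient descent reaches $F\le1/(4k)$ with $8k$ exact gradients. If $L\ge2$, $P=k\lfloor L/2\rfloor$, and $840\,PS\le n^2$, every $(P,S)$-forward algorithm has*
$$\mathbb EF(\hat\theta)\ge\frac1{2k}.$$

At the bandwidth $S=knw$ of an ordinary forward pass, the condition holds for $n\ge420k^2Lw$.

## 6 CONCLUSION

We have determined how many forward passes replace a backward pass when weights and activations may be used freely. With few passes and limited bandwidth, random probing is optimal in order for gradient estimation, and activation moments are nearly optimal for mask selection.

These are worst-case results, and trained networks may have exploitable structure. Theorems 5.1 and 5.4 require fewer passes than layers. They also become uninformative when the total message size is large relative to $d$, as can happen when a large batch shares one dense layer. Algorithm 2 establishes the communication cost but is not computationally efficient. For small alignment and $P$ close to $L$, a gap between $\log L$ and $\log(L/P)$ remains.

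## A PROOFS

### A.1 LIST OF NOTATIONS

| Symbol | Description |
|---|---|
| $\bar U$ | Mean of a random orthogonal matrix $U$ under the law being considered |
| $D(U)$ | Relative entropy of that law with respect to Haar measure |
| $\Phi(A)$ | The convex function $-\log\det(I-A^\top A)$, which is at least $\lVert A\rVert_F^2$ |
| $\gamma$, $\kappa$ | $\gamma=(n-1)/4$ and $\kappa=8\log2/(n-1)$ |
| $\varepsilon$ | $\kappa^2PS/B$ |

Note that $\gamma\kappa=2\log2$. Since $n\ge3$, we have $\kappa^2\le70/n^2$ and $\varepsilon\le70PS/d$. We use the Gibbs inequality
$$\mathrm{KL}(\nu\Vert\pi)\ge\mathbb E_\nu g-\log\mathbb E_\pi e^g.$$
In the lower bounds we fix the seed and average over it at the end.

### A.2 AN ENTROPY INEQUALITY

**Lemma A.1.** *If $D(U)<\infty$, then $\|\bar U\|<1$ and $D(U)\ge\gamma\,\Phi(\bar U)$.*

*Proof.* Let $\pi$ be uniform on the unit sphere of $\mathbb R^{r+1}$, where $r\ge1$. For $|m|<1$, the classical normalization of the hyperbolic Poisson kernel reads
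$$\mathbb E_\pi(1-\langle m,u\rangle)^{-r}=(1-|m|^2)^{-r/2}.$$
To verify it, recall that a coordinate $t$ of $u$ has density proportional to $(1-t^2)^{r/2-1}$. With $\beta=|m|$, the bijection $t'=(t-\beta)/(1-\beta t)$ of $[-1,1]$ satisfies
$$(1-t'^2)^{r/2-1}dt'=(1-\beta^2)^{r/2}(1-\beta t)^{-r}(1-t^2)^{r/2-1}dt,$$
and integrating gives the identity.

Let $\nu$ be a law on this sphere with mean $m$. Apply the Gibbs inequality to $g(u)=-r\log(1-\langle m,u\rangle)$. By Jensen's inequality, $\mathbb E_\nu g\ge-r\log(1-|m|^2)$. Hence
$$\mathrm{KL}(\nu\Vert\pi)\ge-\tfrac r2\log(1-|m|^2).\tag{1}$$
If $|m|=1$, then $\nu$ is a point mass and both sides are infinite.

After right multiplication by a fixed orthogonal matrix, the columns of $\bar U$ have norms equal to its singular values $\sigma_1\ge\dots\ge\sigma_n$. Put $t_i=-\log(1-\sigma_i^2)$. Under Haar measure, column $i$ is uniform on the unit sphere of an $(n-i+1)$-dimensional space, given the earlier columns. The chain rule, (1), and convexity of $m\mapsto-\log(1-|m|^2)$ give
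$$D(U)\ge\sum_{i=1}^{n-1}\frac{n-i}2\,t_i.$$
In particular, $\sigma_1<1$. The sequences $n-i$ and $t_i$ are nonincreasing for $1\le i\le n$. Chebyshev's sum inequality therefore bounds the right side below by $\frac{n-1}4\sum_{i=1}^nt_i$. □

### A.3 REGULARIZING THE TRANSCRIPT

Call a random orthogonal matrix *flat* if
$$\mathrm{Cov}(Ux)\preceq\kappa\big(|x|^2-|\bar Ux|^2\big)I\qquad\text{for all }x.\tag{2}$$
Haar matrices and constant matrices are flat.

We introduce an observer who sees the transcript and makes additional observations, which the algorithm does not use. All conditional laws below are given the observer's information. A *turn* of a layer begins either with its next message or with the exact *disclosure* of one of its matrices. Disclosures follow a fixed schedule and are needed only in Appendix A.7.

During a turn, the observer repeats the following step until every matrix of that layer is conditionally flat. Choose a matrix $U$, a vector $x$, and a unit vector $v$ such that
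$$\sigma^2:=\mathrm{Var}(v^\top Ux)>\kappa(|x|^2-|\bar Ux|^2).$$
Then make the *measurement* $Y=v^\top Ux+\sigma g$, where $g$ is a fresh standard Gaussian. Taking the first violation in a fixed countable dense list makes this choice measurable.

**Lemma A.2 (Regularization).** *Suppose each layer initially holds finitely many independent Haar matrices, independently of the other layers. Then:*

1. *The layers remain conditionally independent, and a turn changes only the acting layer's conditional law.*
2. *Almost surely every turn ends, and all matrices are flat at the end of each turn.*
3. *For the matrices $U_b$ of any one layer,*
$$\sum_b\mathbb ED(U_b)\le2PS\log2,\qquad\sum_b\mathbb E\Phi(\bar U_b)\le\kappa PS.\tag{3}$$

*In (3), each conditional law is taken at the end of the process, or just before the matrix is disclosed.*

*Proof.* Given the past observations, the likelihood of the next observation depends on the matrices of one layer only. This proves the first claim.

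Fix a layer, and number all messages, measurements, and disclosures of the process by $t$. Add idle steps if the process ends. Once a matrix is disclosed, keep its values of $D$ and $\Phi$ frozen as they were just before disclosure.

Let $K_t$ be the relative entropy of the layer's undisclosed matrices with respect to product Haar measure, plus the frozen values of $D$. Let $Z_t=\gamma\sum_b\Phi(\bar U_b)$. Both start at zero. Superadditivity of relative entropy and Lemma A.1 give
$$K_t\ge\sum_bD(U_b)\ge Z_t.$$

The expected increase of $K_t$ from a message or measurement is its conditional mutual information with the layer's matrices. This is at most $S\log2$ for a message. For a measurement it is at most $\frac12\log2$, because the signal and the Gaussian noise have equal variance. A disclosure leaves $K_t$ unchanged in expectation, by the chain rule. In particular, $K_t$ is integrable for each $t$.

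By convexity of $\Phi$, no step decreases any term of $Z_t$ in conditional expectation. We claim that a measurement increases the measured matrix's term by at least $\log2$. Let $\bar U'$ be its new mean and, conditionally on the past, set
$$A=I-\bar U^\top\bar U\succ0,\qquad E=\mathbb E(\bar U'-\bar U)^\top(\bar U'-\bar U).$$
Then $\mathbb E(I-\bar U'^\top\bar U')=A-E$. Convexity of $-\log\det$ gives
$$\mathbb E\Phi(\bar U')-\Phi(\bar U)\ge\log\det A-\log\det(A-E)\ge\operatorname{tr}(A^{-1}E)\ge\frac{x^\top Ex}{x^\top Ax}.$$
Writing $X=v^\top Ux$, Cauchy–Schwarz gives
$$x^\top Ex\ge\mathrm{Var}(\mathbb E[X\mid Y])\ge\frac{\mathrm{Cov}(X,Y)^2}{\mathrm{Var}(Y)}=\frac{\sigma^2}2>\frac\kappa2\,x^\top Ax.$$
The increase is thus at least $\gamma\kappa/2=\log2$.

Let $\nu_t\le t$ be the expected number of measurements of this layer in the first $t$ steps. We have shown that
$$\nu_t\log2\le\mathbb EZ_t\le\mathbb EK_t\le PS\log2+\tfrac12\nu_t\log2.$$
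Hence $\nu_t\le2PS$ and $\mathbb EK_t\le2PS\log2$ for every $t$. This holds for every layer, so the process ends almost surely. The stopping rule and the first claim give flatness, and Fatou's lemma gives (3). □

### A.4 PROPAGATION ALONG A CHAIN

Consider $P$ consecutive passes without disclosures. Let $\mathcal F_0$ be the observer's information before them, and $\mathcal F_p$ the information after the $p$-th. Let $U_1,\dots,U_L$ belong to distinct layers that act in this order. Let $\delta_L$ be an $\mathcal F_0$-measurable unit vector, and put $\delta_{\ell-1}=U_\ell\delta_\ell$. Define
$$\bar U_{\ell,p}=\mathbb E[U_\ell\mid\mathcal F_p],\quad m_{\ell,p}=\mathbb E[\delta_\ell\mid\mathcal F_p],\quad a_{\ell,p}=\mathbb E|m_{\ell,p}|^2,\quad e_\ell=\kappa\,\mathbb E\Phi(\bar U_{\ell,P}).$$
Conditional independence gives $m_{\ell-1,p}=\bar U_{\ell,p}m_{\ell,p}$. Thus $a_{\ell,p}$ is nondecreasing in $\ell$. By Jensen's inequality, it is also nondecreasing in $p$.

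**Lemma A.3 (Chain Bounds).**

(i) *For all $\ell,p$, we have $\mathrm{Cov}(\delta_\ell\mid\mathcal F_p)\preceq\kappa I$.*

(ii) *For $0\le j<L-P$,*
$$a_{j,P}\le a_{L-1,0}+\frac1{L-P-j}\sum_{\ell>j}e_\ell.$$

(iii) *If $a_{L-1,0}=0$, then for $\lambda>1$ and $1\le H<L$,*
$$Ha_{0,P}\le\frac1{\log(1+\lambda)}\sum_{\ell\le H}e_\ell+\lambda P\,a_{H,P}.$$

*Proof.* **Covariance.** Condition on $\mathcal F_p$ and omit $p$. We show by downward induction that $\mathrm{Cov}(\delta_\ell)\preceq\kappa(1-|m_\ell|^2)I$. Both sides vanish for $\ell=L$. Independence, orthogonality, and (2) give
$$\begin{aligned}\mathrm{Cov}(\delta_{\ell-1})&=\mathbb E[U_\ell\,\mathrm{Cov}(\delta_\ell)\,U_\ell^\top]+\mathrm{Cov}(U_\ell m_\ell)\\&\preceq\kappa(1-|m_\ell|^2)I+\kappa(|m_\ell|^2-|m_{\ell-1}|^2)I.\end{aligned}$$
This completes the induction and proves (i).

**One pass.** Let $\mathcal F_{p,\ell}$ be the information at the end of the turn, in pass $p$, of the layer holding $U_\ell$. That layer does not act again in the pass, so $\bar U_{\ell,p}$ is $\mathcal F_{p,\ell}$-measurable. The later layers have not yet acted, so $\delta_\ell$ has the same conditional law given $\mathcal F_{p,\ell}$ as given $\mathcal F_{p-1}$.

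Write $\Delta_{\ell,p}=m_{\ell,p}-m_{\ell,p-1}$ and $C_{\ell,p}=\mathrm{Cov}(\delta_\ell\mid\mathcal F_p)$. The laws of total expectation and total covariance give
$$\mathbb E[\Delta_{\ell,p}\mid\mathcal F_{p,\ell}]=0,\qquad \mathbb E[\Delta_{\ell,p}\Delta_{\ell,p}^\top\mid\mathcal F_{p,\ell}]=C_{\ell,p-1}-\mathbb E[C_{\ell,p}\mid\mathcal F_{p,\ell}].\tag{4}$$
The two terms of $m_{\ell-1,p}=\bar U_{\ell,p}m_{\ell,p-1}+\bar U_{\ell,p}\Delta_{\ell,p}$ are therefore orthogonal in $L^2$. Consequently,
$$a_{\ell-1,p}\le a_{\ell,p-1}+s_{\ell,p},\qquad s_{\ell,p}:=\mathbb E|\bar U_{\ell,p}\Delta_{\ell,p}|^2.\tag{5}$$

**Summing over passes.** Let $Q$ be a continuous map from contractions to positive semidefinite matrices that is convex in the semidefinite order. Fix and omit $\ell$, and set $Q_p=Q(\bar U_p)$. Since $\bar U_p$ is a martingale, $\mathbb E[Q_p-Q_{p-1}\mid\mathcal F_{p-1}]\succeq0$. By (4), summation by parts, and (i),
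$$\begin{aligned}\sum_{p=1}^P\mathbb E\,\Delta_p^\top Q_p\Delta_p&=\sum_{p=1}^P\mathbb E\operatorname{tr}\big(Q_p(C_{p-1}-C_p)\big)\\&=\mathbb E\operatorname{tr}(Q_0C_0)+\sum_{p=1}^P\mathbb E\operatorname{tr}\big((Q_p-Q_{p-1})C_{p-1}\big)-\mathbb E\operatorname{tr}(Q_PC_P)\\&\le\kappa\,\mathbb E\operatorname{tr}Q_P.\end{aligned}\tag{6}$$

**Proof of (ii).** Taking $Q(A)=A^\top A$ in (6) gives $\sum_ps_{\ell,p}\le e_\ell$. For $j\le i<L-P$, apply (5) a total of $P$ times:
$$a_{j,P}\le a_{i,P}\le a_{i+P,0}+\sum_{t=1}^Ps_{i+t,\,P+1-t}.$$
Here $a_{i+P,0}\le a_{L-1,0}$. Different values of $i$ use disjoint sets of pairs $(\ell,p)$, all with $\ell>j$. Averaging over $i$ proves (ii).

**Proof of (iii).** Let $\varphi(s)=s/(s+\lambda(1-s))$ on $[0,1]$, and take
$$Q(A)=\varphi(A^\top A)=\frac{\lambda\big(\lambda I-(\lambda-1)A^\top A\big)^{-1}-I}{\lambda-1}.$$
The matrix being inverted is positive definite and concave in $A$. Inversion is decreasing and convex in the semidefinite order, so $Q$ is convex.

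With $t=-\log(1-s)$,
$$\varphi(s)=\frac{e^t-1}{e^t-1+\lambda}\le\min\left\{1,\frac{e^t-1}\lambda\right\}\le\frac t{\log(1+\lambda)}.$$
The last step uses convexity of $e^t-1$ on $[0,\log(1+\lambda)]$. Hence $\operatorname{tr}Q(A)\le\Phi(A)/\log(1+\lambda)$.

We also have $1\le\varphi(s)+\lambda(1-s)$, so for every vector $\Delta$,
$$|\Delta|^2\le\Delta^\top Q(A)\Delta+\lambda(|\Delta|^2-|A\Delta|^2).$$
Apply this with $A=\bar U_{\ell,p}$ and $\Delta=\Delta_{\ell,p}$. Since $\mathbb E|\Delta_{\ell,p}|^2=a_{\ell,p}-a_{\ell,p-1}$, inequality (5) bounds the expectation of the last parenthesis by $a_{\ell,p}-a_{\ell-1,p}$. For $\ell<L$ we have $a_{\ell,0}=0$. Summing over $p$ and using (6) gives
$$a_{0,P}\le a_{\ell,P}\le\frac{e_\ell}{\log(1+\lambda)}+\lambda\sum_{p=1}^P(a_{\ell,p}-a_{\ell-1,p}).$$
Sum over $\ell=1,\dots,H$. The last terms telescope to at most $\lambda Pa_{H,P}$. □

### A.5 PROOFS OF THEOREMS 5.1 AND 5.2 AND COROLLARY 5.3

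*Proof of Theorem 5.1.* Apply Lemma A.3 to each of the $B$ chains and average its inequalities. Let $\bar a_j$ be the average of $a_{j,P}$. Haar matrices have mean zero, so $a_{L-1,0}=0$. By (3), the average of $e_\ell$ is at most $\varepsilon$. Part (ii) gives
$$\bar a_j\le\frac{L-j}{L-j-P}\,\varepsilon\qquad(j<L-P).\tag{7}$$
In particular, $\bar a_j\le2\varepsilon$ whenever $L-j\ge2P$.

Put $R=L/P>1$. If $R<4$, then $\bar a_0\le R\varepsilon/(R-1)\le4\varepsilon/\log R$.

If $R\ge4$, choose $H=\lfloor L/2\rfloor\ge2L/5$ and $\lambda=\sqrt R$. Then $\bar a_H\le2\varepsilon$, and part (iii) gives
$$\bar a_0\le\frac{2\varepsilon}{\log R}+\frac{5\varepsilon}{\sqrt R}\le\frac{6\varepsilon}{\log R},$$
where we used $\log R\le(2/e)\sqrt R$.

The observer knows $\Pi$, so $\frac1B\mathbb E|\mathbb E[\delta\mid\Pi]|^2\le\bar a_0$. Together with $\varepsilon\le70PS/d$, this proves the second inequality of the theorem. The first follows from Cauchy–Schwarz, because $|\delta|=\sqrt B$ and $\hat\delta$ is a function of $\Pi$.

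Finally, a guarantee on all orthogonal networks also holds on the Haar network. For $P\le\sqrt L$ we have $\log(L/P)\ge\frac12\log L$, and Proposition 4.1 gives the matching order. □

*Proof of Theorem 5.2.* Proposition 4.2 with $\zeta=1/2$ gives $|\hat\delta-\delta|\le|\delta|/2$, and hence cosine at least $\sqrt3/2$. This proves the upper bound.

With no passes, the alignment on the Haar network is zero, so $P\ge1$ is necessary. Set $u=P/N$ and $v=L/N$. If $P\ge L$, then $u\ge v\ge\log(1+v)$. Otherwise, Theorem 5.1 requires $\log(v/u)\le1680u$. Thus
$$1+v\le(1+u)e^{1680u}\le e^{1681u}.$$
In both cases, $P\ge N\log(1+L/N)/1681$. □

*Proof of Corollary 5.3.* The blocks of $G$ are $\delta_{\ell,b}h_{\ell-1,b}^\top$, so $|G|^2=BL$. Given $\mathcal F_P$, the vector $\delta_{\ell,b}$ is independent of $\hat G_{\ell,b}h_{\ell-1,b}$, since they depend on disjoint sets of layers. Replace $\delta_{\ell,b}$ by its conditional mean and apply Cauchy–Schwarz:
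$$(\mathbb E\langle\hat G,G\rangle)^2\le\mathbb E|\hat G|^2\cdot B\sum_{\ell=1}^L\bar a_\ell.$$
At most $2P$ indices have $L-\ell<2P$, and each contributes at most $1$. By (7), each other index contributes at most $2\varepsilon$. □

### A.6 PROOF OF THEOREM 5.4

We use the following standard concentration result (Meckes, 2019, Chapter 5). There is a universal $c_0$ such that, for Haar $U\in SO(n)$ and every function $g$ that is $\Lambda$-Lipschitz in Frobenius norm,
$$\log\mathbb Ee^{t(g(U)-\mathbb Eg(U))}\le c_0\Lambda^2t^2/n\qquad(t\in\mathbb R).\tag{8}$$

**Lemma A.4.** *Let $U$ be a random orthogonal matrix with $D(U)<\infty$, and set $\Psi(X)=\mathbb E\,UXU^\top$. For symmetric $X$ with trace zero,*
$$\|\Psi(X)\|_F\le4\sqrt{c_0D(U)/n}\,\|X\|,\qquad\|\Psi(X)\|_*\le4\sqrt{c_0D(U)/n}\,\|X\|_F.$$

*Proof.* For symmetric $T$, the function $g(U)=\operatorname{tr}(TUXU^\top)$ is Lipschitz on $O(n)$ with constant
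$$\Lambda=2\min\{\|T\|_F\|X\|,\ \|T\|\|X\|_F\}.$$
On either component of $O(n)$, the Haar average of $UXU^\top$ commutes with all rotations and has trace zero. It therefore vanishes. Thus $g$ has mean zero on both components, and (8) holds for $g$ on $O(n)$.

For the given law of $U$, the Gibbs inequality yields
$$\mathbb Eg(U)\le\inf_{t>0}\left(\frac{D(U)}t+\frac{c_0\Lambda^2t}n\right)=2\Lambda\sqrt{c_0D(U)/n}.$$
Take the supremum over $\|T\|_F\le1$ for the first claim and over $\|T\|\le1$ for the second. □

*Proof of Theorem 5.4.* Let $T_b$ be diagonal with entries $(T_b)_{ii}=\sum_jM_{ij}x_{b,j}^2\in[0,1]$. Then
$$\rho(M)=\frac1B\sum_b\delta_{0,b}^\top T_b\delta_{0,b},\qquad\frac1B\sum_b\frac{\operatorname{tr}T_b}n=\frac1n\sum_{i,j}M_{ij}V_j\le\rho_{\mathrm{act}}.$$
For the activation mask, each $T_b$ is a multiple of $I$ and the last inequality is an equality. This proves the first claim.

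For the converse, condition on $\mathcal F_P$, which determines $M$. Fix and omit $b$. Let $m$ and $\Sigma$ be the conditional mean and covariance of $\delta_2$, and put $X=\Sigma-(\operatorname{tr}\Sigma/n)I$. Lemma A.3(i) gives $\|X\|\le\kappa$.

Let $\Psi_1,\Psi_2$ be the maps of Lemma A.4 for the conditional laws of $U_1,U_2$. They preserve positivity, trace, and the identity. By conditional independence,
$$\mathbb E[\delta_0\delta_0^\top\mid\mathcal F_P]=\Psi_1\Psi_2(mm^\top)+\frac{\operatorname{tr}\Sigma}nI+\Psi_1\Psi_2(X).$$
Apply the first bound of Lemma A.4 to $\Psi_2$ and the second to $\Psi_1$. Since $\operatorname{tr}\Sigma\le1$ and $0\preceq T\preceq I$,
$$\mathbb E[\delta_0^\top T\delta_0\mid\mathcal F_P]\le|m|^2+\frac{\operatorname{tr}T}n+\frac{8c_0\kappa}n\big(D(U_1)+D(U_2)\big).$$
Average over $b$ and take expectations. Since $L-2\ge2P$, inequalities (7) and (3) give
$$\mathbb E\rho(M)\le2\varepsilon+\rho_{\mathrm{act}}+\frac{32c_0\kappa PS\log2}{Bn}\le\rho_{\mathrm{act}}+C\frac{PS}d.\qquad\square$$

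**Near-sharpness.** In the setting following Theorem 5.4, run Algorithm 1 and put $u=\hat\delta/|\hat\delta|$, taking $u=z_1$ if $\hat\delta=0$. Select all entries of the $n/2$ rows with largest $u_i^2$.

For any orthogonal $O$, replacing $(W_1,z_i)$ by $(W_1O^\top,Oz_i)$ preserves their law and all messages. It sends $(u,\delta)$ to $(Ou,O\delta)$. This invariance gives
$$\mathbb E[\delta_i^2\mid u]=\frac1n+\frac{nc-1}{n-1}\left(u_i^2-\frac1n\right),\qquad c=\mathbb E\langle u,\delta\rangle^2\ge\frac{0.09q}n.$$
The vector $u$ is uniform on the sphere, so $\mathbb E|u_1^2-u_2^2|=4/(\pi n)$. Choosing the larger coordinate in each of $n/2$ fixed pairs already captures $1/2+1/\pi$ of $|u|^2$ in expectation. The selected rows capture at least as much, which proves the stated bound.

### A.7 PROOF OF THEOREM 5.5

*Proof.* The minimizer is given by $z_0=\theta_0$ and $z_j=A_j^\top z_{j-1}$. Its squared norm is $k$, and $F$ is convex and $8$-smooth. For a $\beta$-smooth convex function, $t$ accelerated steps from initial distance $R$ give error at most $2\beta R^2/(t+1)^2$ (Beck & Teboulle, 2009, Theorem 4.4). Starting at zero and taking $t=8k$ proves the first claim.

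For the lower bound, divide the passes into $k$ phases of length $\lfloor L/2\rfloor$. Let $\mathcal H_j$ be the observer's information at the end of phase $j$. Immediately afterward, disclose all factors of $A_j$. Put
$$\alpha_j=\mathbb E|\mathbb E[z_j\mid\mathcal H_j]|^2.$$
If layer $\ell$ holds a Haar factor of $A_j$, with transpose $U$, set $e_{\ell,j}=\kappa\,\mathbb E\Phi(\mathbb E[U\mid\mathcal H_j])$. Otherwise set $e_{\ell,j}=0$. Only other layers act between the end of the phase and this factor's disclosure. Hence (3) gives
$$\sum_je_{\ell,j}\le\kappa^2PS\qquad\text{for every }\ell.\tag{9}$$

At the start of phase $j$, the observer knows $z_{j-1}$. Let $J_j$ be the conditional mean, at that time, of the transposed factor of $A_j$ held by its highest layer $\ell_j\in\{L,2L\}$. Lemma A.3(ii), applied to this phase, gives
$$\alpha_j\le\mathbb E|J_jz_{j-1}|^2+\frac2L\sum_\ell e_{\ell,j}.$$
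We have $J_1=0$. For $j\ge2$, the factors of $A_{j-1}$ lie in the other half of the network. Their disclosure does not change $J_j$, so $J_j$ is $\mathcal H_{j-1}$-measurable. Lemma A.3(i) for phase $j-1$, followed by Jensen's inequality, gives
$$\mathbb E|J_jz_{j-1}|^2\le\alpha_{j-1}+\kappa\,\mathbb E\|J_j\|_F^2\le\alpha_{j-1}+e_{\ell_j,j}.$$
Summing over $j$ and using (9),
$$\alpha_k\le\left(2+\frac2L\cdot2L\right)\kappa^2PS\le\frac{420PS}{n^2}\le\frac12.$$

The output is $\mathcal H_k$-measurable, so $\mathbb E|\hat\theta_k-z_k|^2\ge1-\alpha_k\ge1/2$. With $\hat\theta_0=\theta_0$, orthogonality gives
$$|\hat\theta_k-z_k|\le\sum_{j=1}^k|\hat\theta_j-A_j^\top\hat\theta_{j-1}|\le\sqrt{kF(\hat\theta)}.$$
Squaring and taking expectations completes the proof. □

### A.8 PROOFS OF PROPOSITIONS 4.1 AND 4.2

*Proof of Proposition 4.1.* Each rounding error $w_\ell=u_\ell-W_{\ell,b}u_{\ell-1}$ has norm at most $1/(4L)$, so $|u_\ell|\le5/4$. The grid cubes centered at the possible values of $u_\ell$ lie in the ball of radius $11/8$. The unit ball has volume at most $(2\pi e/n)^{n/2}$, so there are at most
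$$\left(\sqrt{2\pi e}\cdot\tfrac{11}8\cdot4L\right)^n\le(23L)^n$$
such values. Each probe therefore fits in $s_0$ bits.

For each probe,
$$g_{b,i}=\langle\delta_{0,b},z_i\rangle+\sum_\ell\langle\delta_{\ell,b},w_\ell\rangle.$$
The summands are martingale differences, each with variance at most $1/(64L^2n)$. Thus $\hat\delta=v+w$, where $v$ is the blockwise projection of $\delta$ onto the span of the probes, $w$ lies in the same subspace, and $\mathbb E|w|\le\frac18\sqrt{Bq/n}$.

Each block of $v$ satisfies
$$\mathbb E|v_b|^2=\frac qn,\qquad\mathbb E|v_b|^4=\frac{q(q+2)}{n(n+2)}\le\frac{3q^2}{n^2}.$$
Hölder's inequality gives $\mathbb E|v_b|\ge\sqrt{q/(3n)}$, and hence $\mathbb E|v|\ge\sqrt{Bq/(3n)}$. If $\hat\delta\ne0$, then
$$\sqrt B\cos(\hat\delta,\delta)=\frac{\langle\hat\delta,v\rangle}{|\hat\delta|}\ge|\hat\delta|-|w|\ge|v|-2|w|.$$
The resulting bound also holds when $\hat\delta=0$. Take expectations and use $1/\sqrt3-1/4>0.3$. □

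*Proof of Proposition 4.2.* The unit ball of an $m$-dimensional normed space contains an $\eta$-net of size at most $(1+2/\eta)^m$. Step 1 therefore takes at most $\lceil N\log_2(1+2L/N)\rceil$ passes. A correction pass needs at most $\lceil Bn\log_29\rceil\le S$ bits per layer.

We show by induction that $|r_\ell|\le R_{\ell,p}$ after $p$ correction passes. Observe that
$$r_\ell=(U_\ell-\tilde U_\ell)\xi_\ell-c_\ell.$$
Initially $c_\ell=0$ and $|\xi_\ell|\le1$, so the claim holds for $p=0$. Since every $\tilde U_j$ is a contraction, the next pass changes $\xi_\ell$ by at most $\sum_{j>\ell}|\hat r_j|$. The new residual has norm at most
$$|r_\ell-\hat r_\ell|+\eta\sum_{j>\ell}R_{j,p}\le\tfrac14R_{\ell,p}+\tfrac14R_{\ell,p}=R_{\ell,p+1},$$
where the second term is bounded by summing a geometric series.

Since every $U_\ell$ is also a contraction, after $p$ correction passes
$$|\xi_0-\delta_0|\le\sum_\ell|r_\ell|\le2^{-p}e^{4\eta L}/4.$$
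Thus $\lceil6\eta L+\log_2(1/\zeta)\rceil$ correction passes suffice. Finally, $\eta L=\min\{L,N\}\le N\log_2(1+L/N)$, which gives the stated total. □
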